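\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\First}{\mathrm{First}}

\begin{document}

\title{Canonical Bounded Underapproximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Every context-free language has a bounded subset with the same Parikh image.
We show that the most obvious candidate is already such a subset: keep the
lexicographically first word of each Parikh class. For a context-free language
over $p$ letters, these words lie in a finite union of languages
$x_0u_1^*x_1\cdots u_r^*x_r$ with $r\le 2p$, and their exponents form
computable semilinear sets. The bound $2p$ does not depend on the grammar and
is optimal for $p\ge2$. The same holds for the first $k$ words of each class,
for each fixed $k$. It also holds, with the bound $2d$, for the
length-lexicographically first words in the classes of any additive weight in
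$\Z^d$. The case $d=1$ contains the theorem of Berstel and Boasson on the
minimal words of each length.

Our proof has two parts. First, we show that limits of first words are
ultimately periodic. Second, we bound the number of long periodic runs by a
dimension argument. We then show that the result fails at the next level of the
multiple context-free hierarchy: for multiple context-free grammars of
dimension two over two letters, the first words need not form a bounded
language, and it is undecidable whether they do.
\end{abstract}

\section{Introduction}

Several undecidable questions about recursive programs become decidable when
executions are restricted to a \emph{bounded} language, that is, to a subset of
some $w_1^*\cdots w_m^*$. The restriction can be chosen to retain many
behaviors: every context-free language $L$ has a bounded subset that meets
every Parikh class of $L$ \cite{LL79,BL81}. (Two words are in the same
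\emph{Parikh class} if one is a permutation of the other.) Ganty, Majumdar and
Monmege \cite{GMM} construct such a subset from a grammar and use it to
underapproximate multithreaded programs and recursive counter programs.

Their subset depends on the grammar and on many choices made along the way. It
contains some word of each class, but the construction does not say which. A
much simpler way to select one word per class is to order the alphabet and take
the word that comes first in the dictionary. We write $\First(L)$ for the
resulting language. It has the Parikh image of $L$, it is minimal with this
property, and it does not depend on a grammar. We ask:
\begin{center}
\emph{Is $\First(L)$ bounded for every context-free language $L$?}
\end{center}
The existence of some bounded subset does not settle this. Other natural
selection rules fail. In $\{a^nb^nc\mid n\ge1\}^*$, for example, selecting the
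words whose longest block of $a$'s is shortest selects every $(a^nb^nc)^m$, and
these words do not form a bounded language. We make three contributions.

\smallskip\noindent{\bf First words are bounded.}
We answer the question positively (Th.~\ref{th:main}). Over $p$ letters, each
word of $\First(L)$ consists of at most $2p$ periodic runs and of connecting
words, where the periods and the connecting words come from a finite set. The
language $\First(L)$ need not be context-free, even for regular $L$, but it has
a computable description in Presburger arithmetic. The theorem also covers the
first $k$ words of each class, and the classes of any additive weight in $\Z^d$.

\smallskip\noindent{\bf Failure for multiple context-free languages.}
For multiple context-free grammars of dimension two, the answer is negative,
even for languages that have a Parikh-equivalent bounded subset. Choosing the
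lexicographically first word can force one part of a derivation to copy a
number from another part. This suffices to simulate counter machines, so
boundedness of $\First(L)$ is undecidable (Th.~\ref{th:mcfl}).

\smallskip\noindent{\bf Applications.}
We extend the theorem of Berstel and Boasson from length to arbitrary integer
weights. We obtain a sequence of decidable underapproximations that depends
only on the language and exhausts it. We also describe the first witnesses of
reachability for recursive programs that add constants to integer counters.

\smallskip\noindent{\bf Related Work.}
The closest earlier results select one word of each \emph{length}. The minimal
words of a regular language form a regular language \cite{Sha94}; Lombardy and
Sakarovitch \cite{LS10} extend this to weights in $\N$. Berstel and Boasson
\cite{BB97} proved that the minimal words of a context-free language form a
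context-free language. That language is then bounded, by the structure theorem
for slender context-free languages \cite{Ili94,Raz97}. Honkala \cite{Hon01}
describes the context-free languages whose Parikh classes have bounded size.
His result does not apply to $\First(L)$, which is in general not context-free.

For regular $L$, boundedness of $\First(L)$, without a grammar-independent
bound on the number of runs, can be derived from Shirshov's theorem by the
familiar argument on minimal words (cf.\ \cite{RR84}). That argument permutes
adjacent factors, which context-free languages do not allow in general.
Ultimately periodic limits of context-free languages in the lexicographic
order, without Parikh constraints, are studied by Gelle and Iv\'an \cite{GI19}.
The use of complete binary trees in our counterexample is inspired by the
counterexample to strong pumping in \cite{KKMSY14}. We know of no earlier
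treatment of the question above.

\section{Preliminaries}\label{sec:prelim}

Let $\Sigma$ be a linearly ordered alphabet with $p$ letters, and let
$\Pi\colon\Sigma^*\to\N^p$ be the Parikh map. We abbreviate context-free
language to CFL. Semilinear sets are, effectively, the sets definable in
Presburger arithmetic \cite{GS66}.

\smallskip\noindent{\bf Orders and Limits.}
For finite or infinite words, we write $u\lhd v$ if $u=xau'$ and $v=xbv'$ for
some letters $a<b$. This is the lexicographic order on words of the same
length, and on infinite words. We write $u\prec v$ if $|u|<|v|$, or if
$|u|=|v|$ and $u\lhd v$. A sequence of finite words $y_n$ \emph{converges} to
an infinite word $\alpha$ if each prefix of $\alpha$ is a prefix of $y_n$ for
all large $n$. Every sequence with $|y_n|\to\infty$ has a convergent
subsequence. An infinite word is \emph{ultimately periodic} if it has the form
$xu^\omega$.

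\smallskip\noindent{\bf First Words.}
A \emph{weight} is a morphism $\psi\colon\Sigma^*\to(\Z^d,+)$ with $d\ge1$. The
\emph{class} of $w\in L$ is $\{w'\in L\mid\psi(w')=\psi(w)\}$. For $k\ge1$, let
$\First_k^\psi(L)$ be the set of words of $L$ that are preceded, for $\prec$,
by fewer than $k$ words of their class. Thus $\First(L)=\First_1^\Pi(L)$.

\smallskip\noindent{\bf Patterns.}
A \emph{pattern with $r$ stars} is an expression
$P=x_0u_1^*x_1\cdots u_r^*x_r$ with $x_i\in\Sigma^*$ and $u_i\in\Sigma^+$. We
identify it with its language. For $e\in\N^r$ and $S\subseteq\N^r$, put
\[P(e)=x_0u_1^{e_1}x_1\cdots u_r^{e_r}x_r,\qquad P(S)=\{P(e)\mid e\in S\}.\]
A language is bounded iff it is contained in a finite union of patterns. We
call $P$ \emph{sharp} if, for $1\le i\le r$, the word $x_i$ is nonempty and its
first letter differs from that of $u_i$.

Let $C=\{c_1,\dots,c_r\}$ be a set of new letters, and write $c^e$ for
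$c_1^{e_1}\cdots c_r^{e_r}$. For a language $L$, define
\[L_P=\{c^ey\mid e\in\N^r,\ y\in\Sigma^*,\ P(e)y\in L\}.\]
If $L$ is a CFL then so is $L_P$, effectively, because it is obtained from $L$
by an inverse homomorphism, an intersection with a regular language and a
homomorphism.

\smallskip\noindent{\bf Counting Productions.}
We use two known results. The first is Parikh's theorem, in the form given by
its original proof.

\begin{lemma}[Parikh \cite{Par66}]\label{lem:parikh}
Let $G$ be a context-free grammar without useless variables. The Parikh image
of its language is a computable finite union of linear sets. Each period of
these sets is the Parikh image of $ss'$ for some derivation
$X\Rightarrow^*sXs'$, where $X$ is a variable and $s,s'$ are terminal words.
\end{lemma}

A \emph{count} $m$ assigns a natural number to each production of a grammar.
Its \emph{support} is the set of productions with a nonzero value. We say that
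$m$ \emph{completes} a sentential form $\gamma$ if some derivation from
$\gamma$ to a terminal word applies each production $\rho$ exactly $m(\rho)$
times. Let $[\gamma]$ be the vector that counts the variables in $\gamma$. Let
$\Delta m=\sum_{\rho=(X\to\beta)}m(\rho)([\beta]-[X])$.

\begin{lemma}[Esparza {\cite[Th.~3.1]{Esp97}}]\label{lem:euler}
A count $m$ completes $\gamma$ iff
\begin{enumerate}
\item $[\gamma]+\Delta m=0$, and
\item the left-hand side of each production in the support of $m$ can be
reached from a variable of $\gamma$ using productions in the support of $m$.
\end{enumerate}
\end{lemma}
The second condition depends only on the support of $m$ and on the \emph{set}
of variables that occur in $\gamma$.

\smallskip\noindent{\bf Proof Plan.}
Our main result is the following.

\begin{theorem}\label{th:main}
Given a CFL $L$, a weight $\psi\colon\Sigma^*\to\Z^d$ and $k\ge1$, one can
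compute patterns $P_1,\dots,P_m$, each with at most $2d$ stars, and semilinear
sets $S_1,\dots,S_m$ such that
\[\First_k^\psi(L)=P_1(S_1)\cup\dots\cup P_m(S_m).\]
In particular, $\First(L)$ is a bounded subset of $L$ with the same Parikh
image as $L$.
\end{theorem}

We read a sequence of first words from left to right.
Section~\ref{sec:limits} shows that, after any prefix described by a pattern,
the words continue with a long periodic run.
Section~\ref{sec:construction} shows that at most $2d$ such runs can occur, and
then makes the result effective. Section~\ref{sec:mcfl} treats multiple
context-free languages, and Sect.~\ref{sec:applications} gives the
applications.

\section{Limits of First Words}\label{sec:limits}

In this section and the next, fix a CFL $L$, a weight $\psi$ into $\Z^d$ and
$k\ge1$. Put $F=\First_k^\psi(L)$.

\subsection{A Weighted Representation}

We need a grammar that produces the suffix $y$ of a word $P(e)y\in L$ from left
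to right, and records $e$ commutatively. We obtain it by a weighted form of the
left-corner transformation \cite{RL70}.

\begin{lemma}\label{lem:gnf}
Let $P$ be a pattern with $r$ stars. There are a grammar $H$ over $\Sigma$ and
sets $E_\rho\subseteq\N^r$, one for each production $\rho$ of $H$, with the
following properties.
\begin{enumerate}
\item Each right-hand side is either empty or a terminal followed by variables.
\item For $y\in\Sigma^+$ and $e\in\N^r$, we have $P(e)y\in L$ iff $y$ has a
derivation $\rho_1\cdots\rho_\ell$ in $H$ with
$e\in E_{\rho_1}+\dots+E_{\rho_\ell}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G$ be a grammar in Chomsky normal form for $L_P\setminus\{\varepsilon\}$,
with axiom $S$. For a word $s$ over $C\cup\Sigma$, let $\#s\in\N^r$ count its
letters from $C$, and let $\bar s$ be $s$ with those letters erased. For
variables $X,Y$ of $G$, put
\[E_{X,Y}=\{\#(ss')\mid X\Rightarrow^*sYs',\ s,s'\in C^*\}.\]
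The variables of $H$ are an axiom $S'$ and the pairs $\langle X,Y\rangle$. Its
productions are listed below. Here $A\to a$ with $a\in\Sigma$, and $W\to VZ$,
range over the productions of $G$.
\[
\begin{array}{ll}
S'\to a\,\langle S,A\rangle &\quad\text{with the set }\{0\},\\
\langle X,Y\rangle\to\varepsilon &\quad\text{with the set }E_{X,Y},\\
\langle X,Y\rangle\to a\,\langle Z,A\rangle\langle X,W\rangle
 &\quad\text{with the set }E_{V,Y}.
\end{array}
\]
A production that arises in several ways receives the union of its sets. Say
that a derivation \emph{admits} $e$ if $e$ lies in the sum of the sets of its
productions. We claim that $\langle X,Y\rangle$ has a derivation of $y$ that
admits $e$ iff $X\Rightarrow^*sYs'$ in $G$ for some $s\in C^*$ and
$s'\in(C\cup\Sigma)^*$ with $\bar{s}'=y$ and $\#(ss')=e$.

We argue by induction on $|y|$. For $y=\varepsilon$, the claim is the
definition of $E_{X,Y}$. Otherwise, consider such a derivation in $G$. Let $a$
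be the first letter of $s'$ that belongs to $\Sigma$, produced by $A\to a$. Let
$W\to VZ$ be the production at the lowest common ancestor of this letter and
the leaf $Y$. The derivation splits into
\[X\Rightarrow^*s_1Ws_1',\qquad V\Rightarrow^*s_2Ys_2',\qquad
Z\Rightarrow^*s_3As_3',\]
with $s_1,s_2,s_2',s_3\in C^*$ and $y=a\,\bar{s}_3'\,\bar{s}_1'$. The third
kind of production and the induction hypothesis give the required derivation in
$H$. Conversely, any three such derivations can be assembled using $W\to VZ$
and $A\to a$. This proves the claim.

Property~2 follows by splitting a derivation of $c^ey$ at the first letter of
$y$. Note that a word of $L_P$ is determined by its images under $\#$ and
$s\mapsto\bar s$.\qed
\end{proof}

\subsection{Limits Are Ultimately Periodic}

The idea is that a production used very often can be moved between the
beginning of a derivation and its distant remainder. An early loop can
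therefore be both deleted and repeated without changing the Parikh vector. For
a first word, neither operation may help, and this forces periodicity.

\begin{proposition}\label{prop:limit}
Let $P$ be a pattern, and let $w_n=P(e_n)y_n$ be words of $F$. If $(y_n)$
converges to an infinite word $\alpha$, then $\alpha$ is ultimately periodic.
\end{proposition}
\begin{proof}
We may assume that each $y_n$ is nonempty. Take $H$ from Lem.~\ref{lem:gnf}.
Let $D_n$ be a leftmost derivation of $y_n$ that admits $e_n$, and let $m_n$ be
its count. Let $Y_n$ be the set of words that have a derivation in $H$ with
count $m_n$. Every $y\in Y_n$ satisfies $\Pi(y)=\Pi(y_n)$ and $P(e_n)y\in L$.
Since $w_n\in F$,
\begin{equation}\label{eq:few}
\text{fewer than $k$ words $y\in Y_n$ satisfy $y\lhd y_n$.}
\end{equation}

Pass to a subsequence with two properties. First, for each production $\rho$,
the sequence $m_n(\rho)$ is constant or tends to infinity. We call $\rho$
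\emph{rare} or \emph{frequent} accordingly. Second, the sequences of
productions $D_n$ converge to an infinite leftmost derivation $D$. Each rare
production occurs finitely often in $D$. After $i$ steps of $D$, the sentential
form is a terminal word followed by a nonempty word $\gamma_i$ of variables.
Each step either emits a letter or shortens $\gamma_i$. So $D$ emits an
infinite word, and this word is $\alpha$.

\smallskip\noindent{\bf Feasible words.}
Call an infinite word \emph{feasible} if each of its prefixes is, for all large
$n$, a prefix of some word of $Y_n$. Suppose that $k$ distinct feasible words
were smaller than $\alpha$. Take prefixes long enough to distinguish them from
each other and from $\alpha$. For large $n$, these prefixes contradict
\eqref{eq:few}. So only finitely many feasible words are smaller than $\alpha$.
Hence there is an $\ell$ such that
\begin{equation}\label{eq:least}
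\text{no feasible word $\xi\lhd\alpha$ shares its first $\ell$ letters with
$\alpha$.}
\end{equation}

\smallskip\noindent{\bf Loops.}
There are infinitely many $i$ such that $|\gamma_{i'}|\ge|\gamma_i|$ for all
$i'\ge i$. Among them, choose $i_0<i_1<\cdots$ such that all $\gamma_{i_j}$
begin with the same variable $X$. Write $\gamma_{i_0}=X\beta_0$. The steps of
$D$ between $i_{j-1}$ and $i_j$ form a leftmost derivation
\[X\Rightarrow^+v_jX\beta_j,\]
where $v_j$ is a terminal word and $\beta_j$ is a word of variables. We call it
the $j$-th \emph{loop}. Its first step does not erase $X$, so
$v_j\ne\varepsilon$. We have $\alpha=v_0v_1v_2\cdots$, where $v_0$ is the word
emitted in the first $i_0$ steps. Fix $j\ge1$ so large that
\begin{enumerate}
\item[(a)] the word $x=v_0\cdots v_{j-1}$ has length at least $\ell$;
\item[(b)] the $j$-th loop uses only frequent productions;
\item[(c)] every variable of $\beta_j$ occurs in $\beta_{j-1}\cdots\beta_0$.
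\end{enumerate}
Put $v=v_j$ and $\zeta=v_{j+1}v_{j+2}\cdots$, so that $\alpha=xv\zeta$.

\smallskip\noindent{\bf Deleting and repeating a loop.}
We show that $xv^t\zeta$ is feasible for $t\in\{0,1,2\}$. Fix $J>j$. Take the
first $i_J$ steps of $D$, but perform the $j$-th loop $t$ times. This is a
derivation, with some count $\mu_t$, of the sentential form
\[xv^tv_{j+1}\cdots v_J\,\theta_t,\qquad\text{where}\quad
\theta_t=X\beta_J\cdots\beta_{j+1}\,\beta_j^{\,t}\,\beta_{j-1}\cdots\beta_0 .\]
For large $n$, the derivation with $t=1$ is a prefix of $D_n$. So $m_n-\mu_1$
completes $\theta_1$.

By (b), $\mu_t$ and $\mu_1$ agree on rare productions. On frequent productions,
both $m_n-\mu_t$ and $m_n-\mu_1$ are positive for large $n$. Thus $m_n-\mu_t$
is a count with the same support as $m_n-\mu_1$. By (c), the same variables
occur in $\theta_t$ and in $\theta_1$. Finally,
\[[\theta_t]+\Delta(m_n-\mu_t)=[S']+\Delta m_n=0 .\]
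By Lem.~\ref{lem:euler}, $m_n-\mu_t$ completes $\theta_t$. So for all large
$n$, some word of $Y_n$ begins with $xv^tv_{j+1}\cdots v_J$. Since $J$ is
arbitrary, $xv^t\zeta$ is feasible.

By (a) and \eqref{eq:least}, neither $x\zeta$ nor $xvv\zeta$ is smaller than
$xv\zeta$. The first fact excludes $\zeta\lhd v\zeta$, and the second excludes
$v\zeta\lhd\zeta$. Hence $\zeta=v\zeta$ and $\alpha=xv^\omega$.\qed
\end{proof}

\section{Constructing the Canonical Bounded Subset}\label{sec:construction}

\subsection{The Number of Runs}

One pump of a context-free grammar lengthens at most two runs. If there are
more than $2d$ long runs, some combination of pumps changes the runs without
changing the weight. This combination can be applied with either sign.

\begin{proposition}\label{prop:runs}
Let $P$ be a sharp pattern with $r$ stars, and let $w_n=P(e_n)y_n$ be words of
$F$. If every coordinate of $e_n$ tends to infinity, then $r\le2d$.
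\end{proposition}
\begin{proof}
Suppose that $r>2d$. Apply Lem.~\ref{lem:parikh} to a grammar for $L_P$. Its
Parikh image is $\{(e,\Pi(y))\mid P(e)y\in L\}\subseteq\N^r\times\N^p$. For a
vector $q\in\Z^r\times\Z^p$, let $\bar q$ be its part in $\Z^r$.

If $X\Rightarrow^*sXs'$, then $s^2$ is a factor of a word of
$c_1^*\cdots c_r^*\Sigma^*$. So $s$ belongs to $\Sigma^*$ or to a single
$c_i^*$. The same holds for $s'$. Thus, for every period $q$, the vector
$\bar q$ has at most two nonzero coordinates.

Passing to a subsequence, we may assume that all the vectors $(e_n,\Pi(y_n))$
lie in one linear set:
\[(e_n,\Pi(y_n))=q_0+\textstyle\sum_j\lambda_{n,j}\,q_j,
\qquad\lambda_{n,j}\in\N .\]
We may also assume that each $\lambda_{n,j}$ is constant in $n$ or tends to
infinity. Let $J$ be the set of indices $j$ of the second kind. Each of the $r$
coordinates is nonzero in some $\bar q_j$ with $j\in J$. Choose
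$J_0\subseteq J$ such that $(\bar q_j)_{j\in J_0}$ is a basis of the rational
span of $(\bar q_j)_{j\in J}$. Each coordinate is still nonzero in some basis
vector, so $|J_0|\ge r/2>d$.

There is a linear map $\Phi\colon\Z^r\times\Z^p\to\Z^d$ such that
\[\psi(P(e)y)=\psi(x_0\cdots x_r)+\Phi(e,\Pi(y)).\]
Since $|J_0|>d$, some nontrivial integer combination
$q=\sum_{j\in J_0}h_jq_j$ satisfies $\Phi(q)=0$. By linear independence,
$\bar q\ne0$.

Fix $n$ so large that $\lambda_{n,j}\ge k|h_j|$ for all $j\in J_0$. For
$-k\le t\le k$, the vector $(e_n,\Pi(y_n))+tq$ lies in the linear set. It is
therefore realized by a word
\[w^{(t)}=P(e_n+t\bar q)\,y^{(t)}\in L,\]
where we take $w^{(0)}=w_n$. All these words have the same weight, and their
length is an affine function of $t$.

Let $i$ be the first nonzero coordinate of $\bar q$. Any two of these words
first differ at a position where one starts another copy of $u_i$ and the other
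starts $x_i$, because $P$ is sharp. Hence $t\mapsto w^{(t)}$ is strictly
monotone for $\lhd$. Whether or not the length is constant, it follows that
$t\mapsto w^{(t)}$ is strictly monotone for $\prec$. So $k$ words of the class
of $w_n$ precede $w_n$. This contradicts $w_n\in F$.\qed
\end{proof}

\begin{proposition}\label{prop:cover}
$F$ is contained in a finite union of patterns with at most $2d$ stars.
\end{proposition}
\begin{proof}
Append to every word of $L$ a new letter $\$$ of weight $0$. This replaces $F$
by $F\$$. Erasing $\$$ from a cover of $F\$$ gives a cover of $F$ with no more
stars. So we may assume that each word of $L$ contains $\$$ exactly once, at
its end.

Suppose that the proposition is false. Enumerate the patterns with at most $2d$
stars, and choose $w_n\in F$ outside the first $n$ of them. Each such pattern
then contains $w_n$ for only finitely many $n$. We prove the following for
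$r=0,\dots,2d+1$:
\begin{quote}
there is a sharp pattern $P$ with $r$ stars such that, along a subsequence,
$w_n=P(e_n)y_n$ and every coordinate of $e_n$ tends to infinity.
\end{quote}
The case $r=2d+1$ contradicts Prop.~\ref{prop:runs}.

For $r=0$, take $P=\varepsilon$. Now assume the statement for some $r\le2d$.
For each word $y$, the pattern $Py$ contains $w_n$ for only finitely many $n$.
So $|y_n|\to\infty$. Along a subsequence, $y_n$ converges to an infinite word
$\alpha$, which does not contain $\$$. By Prop.~\ref{prop:limit},
$\alpha=xu^\omega$ for some $x$ and some $u\ne\varepsilon$.

For large $n$, the word $y_n$ begins with $x$. It also ends with $\$$, so it is
not a prefix of $\alpha$. Therefore
\[y_n=x\,u^{f_n}u'\,b\,y_n',\]
where $f_n\to\infty$, $u=u'u''$ with $u''\ne\varepsilon$, and $b$ is a letter
different from the first letter of $u''$. Along a further subsequence, $u'$ and
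$b$ do not depend on $n$. Since $u^{f_n}u'=u'(u''u')^{f_n}$, the sharp pattern
$P\,xu'(u''u')^*b$ proves the statement for $r+1$.\qed
\end{proof}

\subsection{Computing the Subset}

Proposition~\ref{prop:cover} does not exhibit a cover. We find one by showing
that a correct cover can be recognized.

\begin{lemma}\label{lem:define}
Given a CFL $K$ and patterns $P$ and $Q$, the following conditions on exponent
vectors $e,f$ are effectively definable in Presburger arithmetic:
\begin{enumerate}
\item $P(e)\in K$;
\item $P(e)=Q(f)$, \ $Q(f)\prec P(e)$, \ and ``$Q(f)$ is a prefix of $P(e)$'';
\item there is $w\in K$ with $\psi(w)=\psi(P(e))$ and $w\prec P(e)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Parikh's theorem applied to $K_P$, the set
\begin{equation}\label{eq:suffix}
\{(e,\Pi(y))\mid P(e)y\in K\}
\end{equation}
is effectively semilinear. Setting $\Pi(y)=0$ gives item~1.

The length of $P(e)$ is affine in $e$. The condition ``the $i$-th letter of
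$P(e)$ is $a$'' is a Boolean combination of linear inequalities and congruences
in $(e,i)$. Quantifying over positions gives item~2.

For item~3, the existence of a shorter word $w$ can be read off $\Pi(K)$. A
word $w$ of the same length as $P(e)$ precedes it iff $w=xay$, where $xb$ is a
prefix of $P(e)$ and $a<b$. The prefixes of the words of $P$ form a computable
finite union of patterns. So we may write $x=R(g)$, where $R$ ranges over
finitely many patterns. Now use \eqref{eq:suffix} for the pattern $Ra$, and
item~2 for the pattern $Rb$. The length and the weight of $w$ are affine in
$(g,\Pi(y))$.\qed
\end{proof}

\begin{proof}[of Th.~\ref{th:main}]
Let $U=P_1\cup\dots\cup P_m$ be a finite union of patterns. Represent each word
of $U$ by an index $i$ and an exponent vector for $P_i$. By items~1 and~2 of
Lem.~\ref{lem:define}, we can quantify over the words of $L\cap U$ and compare
them. In particular, for each fixed $j$, we can express that a word is the
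$j$-th word of $L\cap U$ of a given weight.

We have $F\subseteq U$ iff every $w\in L\setminus U$ is preceded by $k$ words
of $L\cap U$ of the same weight. This fails iff there is a $v\in\Z^d$ for which
one of the following holds:
\begin{itemize}
\item $v\in\psi(L\setminus U)$, and $L\cap U$ has fewer than $k$ words of
weight $v$;
\item some word of $L\setminus U$ of weight $v$ precedes the $k$-th word of
$L\cap U$ of weight $v$.
\end{itemize}
Since $U$ is regular, $L\setminus U$ is effectively a CFL. So both conditions
are Presburger definable, the second by item~3 of Lem.~\ref{lem:define}. Hence
it is decidable whether $F\subseteq U$.

Enumerate the finite unions $U$ of patterns with at most $2d$ stars until
$F\subseteq U$. By Prop.~\ref{prop:cover}, the search terminates. We then have
$F=\First_k^\psi(L\cap U)$. So each set $S_i=\{e\mid P_i(e)\in F\}$ is
effectively definable, hence effectively semilinear.\qed
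\end{proof}

Theorem~\ref{th:main} yields a computable $B=w_1^*\cdots w_\ell^*$ that
contains $\First(L)$. Then $L\cap B$ is a bounded CFL with the Parikh image of
$L$, as required in \cite{GMM}. Our proof gives no bound on the number or the
length of the patterns, nor on the running time.

\subsection{Optimality}

\begin{proposition}\label{prop:optimal}
\begin{enumerate}
\item The bound $2d$ in Th.~\ref{th:main} is optimal for every $d\ge1$. For
$\psi=\Pi$, the bound $2p$ is optimal for every $p\ge2$.
\item There are a regular language over three letters, and a linear language
over two letters, for which $\First(L)$ is not context-free.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Let $L$ consist of the words
$a_1^{n_1}\cdots a_d^{n_d}\,\#\,a_d^{n_d}\cdots a_1^{n_1}$, and let $\psi$
count the letters $a_1,\dots,a_d$. Each class is a singleton, so
$\First_1^\psi(L)=L$. Fix finitely many patterns and a word $P(e)$ in one of
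them. A sufficiently long maximal block of one letter overlaps some factor
$u_i^{e_i}$ in at least $|u_i|$ positions. Then $u_i$ is a power of that
letter, and $u_i^{e_i}$ lies inside the block. So distinct long blocks need
distinct stars, and words with all $n_i$ large need $2d$ stars. For $\psi=\Pi$
and $d=p\ge2$, replace $\#$ by $a_1$.

2. Let $a<b<c$ and
\[L=c^*b^*a^*\ \cup\ (abc)^*(a^+b^*\cup b^+c^*\cup c^+a^*).\]
The second part realizes exactly the vectors whose three coordinates are not
all equal. If all three are positive, it does so with a word that begins with
$a$. Hence $\First(L)\cap c^+b^+a^+=\{c^nb^na^n\mid n\ge1\}$. Over two letters,
take
\[L=\{b\,a^ib^ja\,b^ja^i\mid i,j\ge1\}\ \cup\
\{a^{2i+1}b^{2j+1}\mid i,j\ge1,\ i\ne j\}.\]
Then $\First(L)\cap b\Sigma^*=\{b\,a^ib^ia\,b^ia^i\mid i\ge1\}$. Neither
intersection is context-free.\qed
\end{proof}

\section{Multiple Context-free Languages}\label{sec:mcfl}

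In a \emph{multiple context-free grammar of dimension two} (2-MCFG)
\cite{SMFK91}, each variable derives words or pairs of words. A rule such as
\[X(\sigma,\tau)\leftarrow Y(x,y),\ Z(x',y')\]
builds the words $\sigma$ and $\tau$ from terminals and from $x,y,x',y'$. Each
of the latter four is used at most once in $\sigma\tau$. Dimension one gives
the CFLs. The languages of 2-MCFGs are effectively closed under homomorphisms,
inverse homomorphisms and intersections with regular languages \cite{SMFK91}.
They are therefore effectively closed under taking prefixes.

\begin{theorem}\label{th:mcfl}
There is a 2-MCFG over two letters whose language $L$ has a Parikh-equivalent
bounded subset, but for which $\First(L)$ is not bounded. Given a 2-MCFG over
two letters, it is undecidable whether the first words of its language form a
bounded language.
\end{theorem}

We work over the letters $a<b<c$, and encode them in binary at the end.

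\smallskip\noindent{\bf Copying a Number.}
A binary tree is either the leaf $\bullet$ or a pair $(s,s')$ of binary trees.
To each tree $t$ we associate a number $h(t)$ and two words $z(t)$ and
$\hat z(t)$. For the leaf, put $h(\bullet)=0$, $z(\bullet)=\varepsilon$ and
$\hat z(\bullet)=b$. For $t=(s,s')$, put
\[h(t)=h(s')+1,\qquad z(t)=\hat z(s)\,z(s')\,c^{h(s)}a,\qquad
\hat z(t)=z(t)\,c^{h(s)+1}b .\]
Let $T_0=\bullet$ and $T_{i+1}=(T_i,T_i)$ be the complete trees, and put
$Z_i=z(T_i)$. Then
\[h(T_i)=i,\qquad \hat z(T_i)=Z_i\,c^ib,\qquad Z_{i+1}=Z_i\,c^ib\,Z_i\,c^ia .\]
The next lemma says that the best tree to place in front of $c^Na$ is $T_N$.
Thus lexicographic minimality forces $h(t)=N$.

\begin{lemma}\label{lem:copy}
For every $N\in\N$ and every tree $t\ne T_N$, we have
$Z_N\,c^Na\lhd z(t)\,c^Na$.
\end{lemma}
\begin{proof}
We use strong induction on $N$. Decompose $t$ along its leftmost branch:
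$s_0=\bullet$, $s_j=(s_{j-1},t_j)$ and $t=s_m$. The word $z(s_j)$ is a prefix
of $z(t)$ for $j\le m$, and $\hat z(s_j)$ is a prefix of $z(t)$ for $j<m$. Let
$i$ be the largest index such that $s_i=T_i$. Then $s_j=T_j$ for all $j\le i$.
There are three cases.

\noindent{\bf Case $i\ge N$.} Since $s_N=T_N\ne t$, we have $m>N$. So $z(t)$
begins with $\hat z(T_N)=Z_Nc^Nb$, and $c^Na\lhd c^Nb$.

\noindent{\bf Case $i<N$ and $i=m$.} Here $z(t)c^Na=Z_ic^Na$, whereas $Z_N$
begins with $Z_ic^ib$. Since $i<N$, we have $c^ib\lhd c^Na$.

\noindent{\bf Case $i<N$ and $i<m$.} Here $t_{i+1}\ne T_i$. The word $Z_N$
begins with $\hat z(T_i)\,Z_i\,c^ia$, and the word $z(t)$ begins with
$\hat z(T_i)\,z(t_{i+1})\,c^ia$. The induction hypothesis for $i$
concludes.\qed
\end{proof}

\smallskip\noindent{\bf Iterating a Function.}
Let $g\colon\N\to\N$ be affine on residue classes. That is, for some $q\ge1$
and some $A_i,B_i\in\N$, we have $g(qm+i)=A_im+B_i$ for all $m\in\N$ and
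$0\le i<q$. Fix $N_0\in\N$ and put $N_{j+1}=g(N_j)$. Let $K$ be the set of
prefixes of the words
\begin{equation}\label{eq:chain}
z(t_0)\,c^{M_0}a\ \ z(t_1)\,c^{M_1}a\ \cdots\ z(t_m)\,c^{M_m}a,
\end{equation}
where $t_0,\dots,t_m$ are arbitrary trees, $M_0=N_0$ and $M_{j+1}=g(h(t_j))$.
Put
\[\alpha=Z_{N_0}\,c^{N_0}a\ \ Z_{N_1}\,c^{N_1}a\ \ Z_{N_2}\,c^{N_2}a\cdots .\]

\begin{lemma}\label{lem:orbit}
A 2-MCFG for $K$ is computable from $g$ and $N_0$. For each $\ell$, the first
word of $K$ of length $\ell$ is the prefix of $\alpha$ of length $\ell$.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the following finite set of partial functions from $\N$ to
words:
\[f_1(n)=c^na,\qquad f_2(n)=c^nac^n,\qquad
f_{i,j}(qm+j)=c^{A_im+B_i}a\quad(0\le i,j<q),\]
where $f_{i,j}$ is undefined on the other residue classes. Each
$f\in\mathcal F$ satisfies an identity $f(n+1)=l_f\,f'(n)\,r_f$ of partial
functions, for some $f'\in\mathcal F$ and some words $l_f,r_f$. Indeed,
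\[
\begin{array}{ll}
f_1(n+1)=c\,f_1(n), &\quad f_{i,j}(n+1)=f_{i,j-1}(n)\quad(j\ge1),\\
f_2(n+1)=c\,f_2(n)\,c, &\quad f_{i,0}(n+1)=c^{A_i}f_{i,q-1}(n).
\end{array}
\]
For each $f\in\mathcal F$, take the facts $X_f(\varepsilon,f(0))$ and
$\hat X_f(b,f(0))$ if $f(0)$ is defined, and take the rules
\begin{align*}
X_f(x\,x'y,\ l_f\,y'r_f)&\leftarrow \hat X_{f_1}(x,y),\ X_{f'}(x',y'),\\
\hat X_f(x\,x'y\,cb,\ l_f\,y'r_f)&\leftarrow \hat X_{f_2}(x,y),\ X_{f'}(x',y').
\end{align*}
By induction, $X_f$ derives exactly the pairs $(z(t),f(h(t)))$, and $\hat X_f$
derives exactly the pairs $(\hat z(t),f(h(t)))$. Here $t$ ranges over the trees
for which $f(h(t))$ is defined. Now add the fact $Y(\varepsilon,c^{N_0}a)$ and
the rules
\[Y(x\,x'y,\ y')\leftarrow Y(x,y),\ X_{f_{i,i}}(x',y')\quad(0\le i<q),
\qquad S(x)\leftarrow Y(x,y).\]
Then $S$ derives $\varepsilon$ and the words \eqref{eq:chain}. Closure under
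prefixes gives a 2-MCFG for $K$.

Consider a word $w$ of the form \eqref{eq:chain}. If $t_j=T_{N_j}$ for all $j$,
then $w$ is a prefix of $\alpha$, and all prefixes of $\alpha$ belong to $K$
for this reason. Otherwise, let $j$ be the least index with $t_j\ne T_{N_j}$.
Then $M_i=N_i$ for all $i\le j$, and Lem.~\ref{lem:copy} gives $\alpha\lhd w$.
So every $w'\in K$ is a prefix of $\alpha$ or satisfies $\alpha\lhd w'$.\qed
\end{proof}

\begin{proof}[of Th.~\ref{th:mcfl}]
Let $0<1$, and let $\eta$ map $a,b,c$ to $001,010,100$, respectively. Put
$L=\eta(K)$. The code $\eta$ preserves $\lhd$, and
$\Pi(\eta(w))=(2|w|,|w|)$. So the Parikh classes of $L$ correspond to the
lengths in $K$. By Lem.~\ref{lem:orbit}, $\First(L)$ consists of the words
$\eta(x)$, where $x$ is a prefix of $\alpha$.

An infinite set of prefixes of an infinite word is bounded iff that word is
ultimately periodic. For the nontrivial direction, write the prefixes in a
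pattern. Pass to a subsequence on which each exponent is constant or tends to
infinity, and consider the first exponent of the second kind. Moreover,
$\eta(\alpha)$ is ultimately periodic iff $\alpha$ is.

If the orbit $\{N_j\mid j\in\N\}$ is finite, then $(N_j)$ and $\alpha$ are
ultimately periodic. If the orbit is infinite, then $\alpha$ contains
infinitely many $a$'s and arbitrarily long blocks of $c$'s, so it is not
ultimately periodic. Thus
\[\First(L)\text{ is bounded}\quad\text{iff}\quad
\text{the orbit of $N_0$ under $g$ is finite.}\]

Taking $g(n)=n+1$ gives the required example. For any $g$, choosing all
$t_j=\bullet$ shows that $K$ contains the prefixes of
$c^{N_0}a\,(c^{g(0)}a)^\omega$. Their images under $\eta$ form a
Parikh-equivalent bounded subset of $L$.

For undecidability, we use the classical encoding of counter machines by such
functions \cite{Min67,Con72}. Take a deterministic two-counter machine with
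states $0,\dots,Q-1$, in which halting configurations are their own successors.
Encode the configuration $(s,i,j)$ as $s+Q\,2^i3^j$. One step maps
$s+Q(6m+\rho)$, where $0\le\rho<6$, to $s'+Q\,\theta\,(6m+\rho)$. The state
$s'$ and the factor $\theta\in\{1,2,3,\frac12,\frac13\}$ depend only on $s$ and
$\rho$, and $\theta\rho$ is an integer. So the successor function has the
required form, with $q=6Q$. The orbit is finite iff the machine visits finitely
many configurations. This is undecidable, since otherwise we could decide
halting: an infinite orbit excludes halting, and a finite orbit can be
simulated until it repeats.\qed
\end{proof}

The rules above interleave the components of their two premises. We leave open
whether first words are bounded for well-nested grammars, such as
tree-adjoining grammars.

\section{Applications}\label{sec:applications}

\noindent{\bf Minimal Words.}
For $k=1$ and $\psi(w)=|w|$, the following corollary gives the theorem of
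Berstel and Boasson \cite{BB97}.

\begin{corollary}\label{cor:bb}
For every CFL $L$, every weight $\psi\colon\Sigma^*\to\Z$ and every $k\ge1$,
the language $\First_k^\psi(L)$ is effectively a linear context-free language.
\end{corollary}
\begin{proof}
By Th.~\ref{th:main}, it suffices to treat $P(S)$ for
$P=x_0u_1^*x_1u_2^*x_2$ and a linear set $S$. (Patterns with fewer stars are
obtained by fixing exponents to $0$.) Let $S$ have constant $(i_0,j_0)$ and
periods $(i_\ell,j_\ell)$. Then $P(S)$ is generated from $X_0$ by
$X_0\to x_0u_1^{i_0}Xu_2^{j_0}x_2$, \ $X\to u_1^{i_\ell}Xu_2^{j_\ell}$ and
$X\to x_1$.\qed
\end{proof}

By Prop.~\ref{prop:optimal}, the corollary fails for weights in $\Z^2$. The
theorem of Berstel and Boasson also has no analogue for 2-MCFGs. For
$g(n)=n+1$, the minimal words of $K$ are the prefixes of the aperiodic word
$\alpha$. These do not form a multiple context-free language of any dimension.
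Otherwise, by semilinearity and closure under intersection with regular
languages \cite{SMFK91}, the positions of each letter in $\alpha$ would form an
ultimately periodic set.

\smallskip\noindent{\bf Multithreaded Procedural Programs.}
In \cite{GMM}, reachability is reduced to nonemptiness of an intersection of
CFLs, and bounded subsets are inspected one after another. The chain
\[\First_1^\Pi(L)\subseteq\First_2^\Pi(L)\subseteq\cdots\]
is a version of this iteration that depends only on $L$ and on the order of the
letters. Its union is $L$, and stage $k$ contains exactly $\min(k,n)$ words of
each Parikh class of size $n$.

\begin{corollary}
Given CFLs $L_1,\dots,L_n$, a weight $\psi$ and $k\ge1$, it is decidable
whether $\First_k^\psi(L_1)\cap L_2\cap\dots\cap L_n$ is empty. It is also
decidable whether $\First_k^\psi(L_1)=\First_k^\psi(L_2)$.
\end{corollary}
\begin{proof}
By Th.~\ref{th:main} and items~1 and~2 of Lem.~\ref{lem:define}, both questions
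are expressed by computable Presburger sentences.\qed
\end{proof}

For $\psi=\Pi$, the second test gives a chain of decidable equivalences on
CFLs. Each of them refines Parikh equivalence, and their intersection is
equality.

\smallskip\noindent{\bf Recursive Counter Machines.}
Consider a recursive program with $d$ integer counters, initially zero, whose
instructions add constants to the counters and do not test them. Its executions
to a given location form a CFL $L$ over the transitions. The final counter
values are given by a weight $\psi$. Breadth-first search with ordered
transitions visits executions in the order $\prec$. So $\First_1^\psi(L)$ is
the set of witnesses that this search reports, over all target valuations. By
Th.~\ref{th:main}, they all follow finitely many patterns with at most $2d$
loops, however large the program is. They can also be found without any search.

\begin{corollary}
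Fix a CFL $L$, a weight $\psi$ and $k\ge1$. Given $v\in\Z^d$ in binary, one can
decide in polynomial time whether $L$ has at least $k$ words of weight $v$. If
it does, one can output the $k$-th such word in polynomial time, in the form
$P(e)$ with at most $2d$ binary exponents.
\end{corollary}
\begin{proof}
Take the patterns $P_i$ of Th.~\ref{th:main}. Let $R_i$ be the set of pairs
$(v,e)$ such that $e$ is the lexicographically least vector for which $P_i(e)$
is the $k$-th word of weight $v$. This set is definable, so it is a finite
union of linear sets in $\Z^d\times\N^r$, where $r$ is the number of stars of
$P_i$.

On each of these linear sets, $v$ determines $e$. So an integer combination of
the periods that vanishes on the $v$-coordinates vanishes entirely, as one sees
by separating its positive and negative terms. Hence, on each linear set, $e$
is a fixed rational affine function of $v$. The projection of the set to $v$ is
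a fixed Presburger definable set. By quantifier elimination, membership in it
can be tested in polynomial time. It remains to try the finitely many linear
sets.\qed
\end{proof}

\end{document}
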